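# Maximality and Classification of Convex Parameterizations of Stable Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recurrent neural networks (RNNs) form a convex set of implicit models whose stability is certified by a linear matrix inequality (LMI). The certificate is conservative, so it is natural to look for a larger convex set. We prove that, in the same implicit form and with at least four states, there is none. If a convex set represents all Robust RNNs and its members have stable linearizations, then all of its members satisfy the same LMI, up to boundary cases. We then classify the relatively open convex sets of stable models $Ex_{t+1}=Fx_t$ that represent every stable linear system. After a fixed recombination of the equations, each lies in exactly one member of an explicit family of positive-real cones, indexed by a monotone function of frequency. As a consequence, some $n$-state systems that contract at rate $2/\sqrt n$ are missed by every such parameterization, whatever nonlinear terms are added to it.

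## I. INTRODUCTION

Training a recurrent model under a stability constraint is much simpler when the constraint is convex. The stable matrices do not form a convex set, but they become the image of one when the dynamics are written implicitly, as $Ex_{t+1}=Fx_t$. This device has been used for robust linear design [2], linear identification [3], polynomial models [4] and RNNs [5].

Revay, Wang and Manchester [1] also made the neuron equation implicit. Their *Robust RNNs* are jointly convex in the weights, a quadratic storage function and a diagonal multiplier. They include all stable linear systems and the earlier convex sets of stable RNNs. Recurrent equilibrium networks (RENs) [6] extend the construction to implicit layers.

Each of these works chooses a certificate and then shows that it can be made convex. This leaves open whether a better certificate would give a larger convex set, perhaps one containing every contracting network. To settle this, one must derive a certificate from convexity alone.

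The closest converse results assume more structure. For convex families of scalar polynomials and for rank-one uncertainty, separation at each frequency produces a positive-real multiplier [7], [8]. We start from the same idea, but for matrices the separating functional can depend nonlinearly on the signal. Positive-real conditions are known to be sufficient in the matrix case [9], [10]. Converse theorems exist for *matrix-convex* sets [11], [12], whose definition already contains a Euclidean structure. Recent work gives sharp LMI conditions for Hopfield and firing-rate networks [13], and algebraic and topological obstructions to convexifying control problems [14]. We are not aware of an earlier classification of the convex parameterizations that do exist.

*Contributions:* We show that Robust RNNs and contracting RENs are maximal among the model classes that can be made convex in their implicit form (Theorem 1). We construct an infinite-dimensional family of convex parameterizations of all stable linear systems (Theorem 2), and prove that it accounts for all relatively open ones (Theorem 3). We deduce a limit on convex sets of nonlinear models of any architecture (Theorem 4). The converse theorems assume no Lyapunov function, symmetry or semidefinite representation.

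*Notation.* The conjugate transpose is $X^*$, and $\operatorname{He}X=(X+X^*)/2$. We write $|x|_P^2=x^\top Px$, and $\|X\|$ for the spectral norm. The positive diagonal matrices are $\mathbb D_+$. A real matrix is *Schur* if its eigenvalues lie in the open unit disc. The variable $z$ denotes a one-step delay. A scalar added to a square matrix means that multiple of the identity.

## II. Problem Formulation

We consider networks with $n$ states and $q$ neurons,
$$
x_{t+1}=\bar Fx_t+\bar Bw_t,\qquad v_t=\bar Cx_t+\bar Dw_t,\qquad w_t=\Phi(v_t), \tag{1}
$$
where $\Phi$ applies an activation $\phi$ with slopes in $[0,1]$ to each entry. Input weights, biases and the output map are suppressed. They do not enter the stability condition, and deleting parameters preserves convexity. The implicit form is
$$
Ex_{t+1}=Fx_t+Bw_t,\qquad \Lambda v_t=Cx_t+Dw_t, \tag{2}
$$
with $E$ invertible and $\Lambda=\operatorname{diag}(\lambda_j)\in\mathbb D_+$. The parameter $\theta=(E,F,B,\Lambda,C,D)$ *represents* the network
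$$
(\bar F,\bar B,\bar C,\bar D)=(E^{-1}F,\ E^{-1}B,\ \Lambda^{-1}C,\ \Lambda^{-1}D).
$$
A set represents a network if one of its members does.

**Definition 1.** Network (1) is *certified* if there are $P\succ0$ and $\Lambda_0\in\mathbb D_+$ such that
$$
|x|_P^2-|\bar Fx+\bar Bw|_P^2+2w^\top\Lambda_0(w-\bar Cx-\bar Dw)>0\quad\text{for all }(x,w)\ne0. \tag{3}
$$
A certified network with $\bar D=0$ is a *Robust RNN*.

The Robust RNNs are exactly the networks represented by the convex set $\Theta_*$ of [1]. One inclusion is the storage function argument given there, and the other follows by taking $E=P$ and $\Lambda=\Lambda_0$. With $\bar D$ free, the certified networks are the contracting RENs of [6].

We ask much less of a competing model set.

**Definition 2.** A parameter $\theta$ is *linearly stable* if the two linear networks obtained with $\phi(v)=0$ and $\phi(v)=v$ are well-posed and exponentially stable.

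Every stability guarantee that covers all slope-restricted activations implies linear stability.

**Definition 3.** A convex set $\mathcal K$ is *relatively open* if for all $\theta,\theta'\in\mathcal K$ there is $\epsilon>0$ with $\theta+\epsilon(\theta-\theta')\in\mathcal K$.

Sets described by strict LMIs and linear equations have this property. It passes to linear images and to intersections with subspaces. We use two further facts about a nonempty relatively open convex set.

- **(R1)** A linear functional that is nonnegative on it is either positive on it or zero on it.
- **(R2)** In finite dimensions, if the set omits the origin, some linear functional is positive on it [15, Thm. 11.2].

We address two questions:

1. Can a convex set of linearly stable parameters represent all Robust RNNs and also an uncertified network?
2. Which convex sets of stable models represent all stable linear systems?

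Throughout, the model size and the state coordinates are fixed. We make no claim about parameterizations that add states or use a nondiagonal $\Lambda$, or about the gain-bounded sets of [1].

## III. Maximality of Robust RNNs

### A. Interpolation by Robust RNNs

A sinusoid $x_{t+1}=z^{-t}\xi$, $w_t=z^{-t}w$ satisfies the state equation when $\xi=z\bar F\xi+\bar Bw$. Its *mismatch* is the amplitude of $w_t-v_t$, namely
$$
d=w-z\bar C\xi-\bar Dw.
$$
Call $(z,\xi,w)$ a *probe* if $z=e^{i\omega}$ with $0<\omega<\pi$, the vectors $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent, and no entry of $w$ is zero. Two probes are *independent* if their frequencies differ and their four real state vectors are linearly independent.

**Lemma 1.** *Take one probe, or two independent probes, $(z^{(l)},\xi^{(l)},w^{(l)})$. Let $d^{(l)}\in\mathbb C^q$ satisfy $\operatorname{Re}w^{(l)*}d^{(l)}>0$. Then there is a Robust RNN for which each probe satisfies the state equation with mismatch $d^{(l)}$.*

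*Proof.* Condition (3) is preserved by changing state coordinates and by appending disconnected states with zero dynamics. We may therefore assume that the real and imaginary parts of the $\xi^{(l)}$ are the standard basis of $\mathbb R^n$. Define real matrices $\Omega,W,\bar C$ by requiring, for each probe,
$$
\Omega(z\xi)=\xi,\qquad W(z\xi)=w,\qquad \bar C(z\xi)=w-d.
$$
The matrix $\Omega$ is orthogonal and has distinct eigenvalues. Its eigenvectors are the $\xi^{(l)}$ and their conjugates.

Let $N=2\operatorname{He}[W^\top(W-\bar C)]$, so that $\xi^*N\xi=2\operatorname{Re}w^*d>0$ for each probe. The averages $N_s=\frac1s\sum_{t=0}^{s-1}(\Omega^t)^\top N\Omega^t$ converge to the diagonal part of $N$ in the eigenbasis. Hence $N_s\succ0$ for some $s$. By telescoping, $N_s=N+P_0-\Omega^\top P_0\Omega$ for a symmetric $P_0$. Put
$$
P=P_0+\tau I,\qquad \bar B=P^{-1}\Omega(2W-\bar C)^\top,\qquad \bar F=\Omega-\bar BW,\qquad \bar D=0.
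$$
The probes then satisfy the required equations. With $\Lambda_0=I$ and $w=Wx+y$, the cross terms in (3) cancel, leaving
$$
x^\top N_sx+y^\top(2I-\bar B^\top P\bar B)y.
$$
Since $\bar B^\top P\bar B=O(1/\tau)$, both this form and $P$ are positive definite for large $\tau$. ∎

### B. Recovering the Multiplier from Convexity

**Theorem 1.** *Let $n\ge4$ and $q\geq1$. Let $\mathcal K$ be a convex set of linearly stable parameters that represents every Robust RNN of this size. Then, for each network represented by $\mathcal K$, the network $(\bar F,\bar B,\rho\bar C,\rho\bar D)$ is certified for all $0\le\rho<1$. If $\mathcal K$ is relatively open, every network it represents is itself certified.*

*Proof.* For a triple $a=(z,\xi,w)$, consider the convex slice
$$
\mathcal K_a=\{\theta\in\mathcal K:(E-zF)\xi=Bw\}.
$$
The scaled mismatch $\Lambda d=(\Lambda-D)w-zC\xi$ is linear in $\theta$.

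*Step 1: a multiplier for each probe.* Let $a$ be a probe. The slice $\mathcal K_a$ is nonempty by Lemma 1. The mismatch never vanishes on it, since otherwise the network with $\phi(v)=v$ would have an undamped oscillation. By separation, there is $r\ne0$ with $\operatorname{Re}r^*\Lambda d\ge0$ on $\mathcal K_a$.

Lemma 1 realizes every mismatch that is supported on a single entry $j$ and has $\operatorname{Re}w_j^*d_j>0$. Thus $\operatorname{Re}r_j^*d_j\ge0$ on this whole half-plane, which forces $r_j=\mu_jw_j$ with $\mu_j\ge0$. Normalize so that $\sum_j\mu_j=1$. Then
$$
\sum_j\mu_j\lambda_j\operatorname{Re}w_j^*d_j\ge0\quad\text{on }\mathcal K_a. \tag{4}
$$

*Step 2: the multiplier is the same for all probes.* This is trivial if $q=1$. Otherwise take independent probes $a,a'$ with multipliers $\mu,\mu'$, indices $j\ne k$, and $0<\kappa<1$. Prescribe mismatches supported on $\{j,k\}$ by
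$$
(w_j^*d_j,\ w_k^*d_k)=(1,-\kappa),\qquad (w_j'^*d_j',\ w_k'^*d_k')=(-\kappa,1).
$$
Lemma 1 gives a single member of $\mathcal K_a\cap\mathcal K_{a'}$ with both mismatches. For this member, (4) reads
$$
\mu_j\lambda_j\ge\kappa\mu_k\lambda_k,\qquad \mu_k'\lambda_k\ge\kappa\mu_j'\lambda_j.
$$
Some entry of $\mu$ is positive, so the first inequality shows that all are. Multiplying the inequalities gives $\mu_j\mu_k'\ge\kappa^2\mu_k\mu_j'$. Letting $\kappa\to1$ and exchanging $j$ and $k$ yields $\mu=\mu'$.

Since $n\ge4$, any two probes are independent of a common third. Hence $M=\operatorname{diag}(\mu_j)\in\mathbb D_+$ does not depend on the probe.

*Step 3: a frequency-domain inequality.* For $\theta\in\mathcal K$, let $H(z)=z\bar C(I-z\bar F)^{-1}\bar B+\bar D$. We claim that
$$
\operatorname{Re}w^*M\Lambda\,(w-H(z)w)\ge0\qquad\text{for }|z|=1,\ w\in\mathbb C^q. \tag{5}
$$
First suppose that $z,w$ belong to some probe $a$, and choose $\theta_1\in\mathcal K_a$. Along $\theta_s=(1-s)\theta+s\theta_1$, the vector $\xi_s=(E_s-zF_s)^{-1}B_sw$ is rational in $s$. Its real and imaginary parts are independent at $s=1$, hence for all but finitely many $s\in[0,1]$. For those $s$, (4) gives (5) for $\theta_s$. Now let $s\to0$. Continuity and conjugation extend (5) to all $z$ and $w$.

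*Step 4: the LMI.* We use the strict Kalman–Yakubovich–Popov (KYP) lemma [16]: if $\bar F$ has no eigenvalue on the unit circle and (5) is strict for $w\ne0$, then (3) holds with $\Lambda_0=M\Lambda$ and some symmetric $P$. Setting $w=0$ in (3) shows that $P\succ0$, because $\bar F$ is Schur. Replacing $H$ by $\rho H$ makes (5) strict, which proves the first assertion.

Suppose that $\mathcal K$ is relatively open. Fix $\theta$, $|z|=1$ and $w\ne0$, and let $a=(z,(E-zF)^{-1}Bw,w)$. On $\mathcal K_a$, the left side of (5) is the nonnegative linear functional $\operatorname{Re}w^*M\Lambda d$. The network $(\bar F,\bar B,0,0)$ is a Robust RNN, as one sees by taking $\Lambda_0$ large. Its representative lies in $\mathcal K_a$ and has $d=w$, so the functional is positive there. By (R1) it is positive at $\theta$, and the KYP lemma applies. ∎

**Remark 1.** With $D=0$, Theorem 1 says that the Robust RNNs are maximal. With $D$ free, it says that the contracting RENs are maximal, and that they contain every class represented by a relatively open $\mathcal K$ as in the theorem.

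## IV. Convex Parameterizations of Stable Linear Systems

Theorem 1 assumes that all Robust RNNs are represented. We now assume only that the stable linear systems are, so the hypothesis no longer refers to any certificate.

**Definition 4.** A pair of real $n\times n$ matrices $(E,F)$ is *stable* if $\det(E-zF)\ne0$ for $|z|\le1$. A convex set $\mathcal L$ of stable pairs is *complete* if every Schur matrix equals $E^{-1}F$ for some $(E,F)\in\mathcal L$.

Completeness is preserved on passing to $T\mathcal L=\{(TE,TF):(E,F)\in\mathcal L\}$ for invertible $T$.

### A. A Family of Complete Sets

Let $\mathcal H$ consist of the nondecreasing functions $h:[0,\pi]\to[0,\pi]$ that fix $0$ and $\pi$ and are left-continuous on $(0,\pi)$. Put $m_h(\omega)=e^{i(h(\omega)-\omega)/2}$, which has positive real part, and define
$$
\mathcal L_h=\big\{(E,F):\ \operatorname{He}\big[m_h(\omega)(E-e^{i\omega}F)\big]\succ0\ \text{ for all }\omega\in[0,\pi]\big\}. \tag{6}
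$$

**Theorem 2.** *The set $\mathcal L_h$ is complete for every $h\in\mathcal H$.*

*Proof.* The set is convex and contains $(I,0)$. For each member, $\det(E-zF)$ has no zero on the unit circle. The argument principle, applied along the segment to $(I,0)$, shows that every member is stable.

Let $A$ be Schur. Suppose first that $h$ is continuous and piecewise linear, and extend it oddly to $[-\pi,\pi]$. Then $(h(\omega)-\omega)/2$ has an absolutely convergent sine series $\sum_{k\ge1}c_k\sin k\omega$. The function
$$
g(\zeta)=\exp\sum_{k\ge1}c_k\zeta^k=\sum_{k\ge0}g_k\zeta^k
$$
is analytic in the disc and continuous on its closure. It has real coefficients and boundary phase $m_h$. Since $g_0=1$ and $\operatorname{Re}g>0$ on the circle, $|g_k|\le2$.

Let $\Psi(\zeta)=(I-\zeta A)^{-*}(I-\zeta A)^{-1}$. Averaging over $\zeta=e^{i\omega'}$, define
$$
E=\int g^*\Psi,\qquad F=\int(\zeta g)^*\Psi.
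$$
Expanding $\Psi$ gives
$$
E=P\,g(A),\qquad\text{where } P-A^\top PA=I. \tag{7}
$$
Also $F-EA=\big(\int\zeta g(\zeta)(I-\zeta A)^{-1}\big)^*=0$. Finally,
$$
\operatorname{He}\big[m_h(\omega)(E-e^{i\omega}F)\big]=\int\operatorname{Re}\big[m_h(\omega)g^*(1-e^{i\omega}\zeta^*)\big]\,\Psi .
$$
The scalar weight in this integral equals
$$
2|g(\zeta)|\sin\frac{h(\omega)-h(\omega')}2\,\sin\frac{\omega-\omega'}2,
$$
which is nonnegative because $h$ is nondecreasing. Its average is $\operatorname{Re}m_h(\omega)$. Therefore
$$
\operatorname{He}\big[m_h(\omega)E(I-e^{i\omega}A)\big]\succeq(1+\|A\|)^{-2}\operatorname{Re}m_h(\omega)\,I\succ0. \tag{8}
$$

A general $h$ is the pointwise limit of its piecewise linear interpolants on nested finite grids whose union is dense and contains the endpoints and all discontinuities. The corresponding matrices (7) are bounded, since $|g_k|\le2$. Any limit point satisfies (8). ∎

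**Remark 2.** Let $g$ be real rational, with no poles or zeros in the closed disc, $g(0)=1$, and $1+2\operatorname{Re}(zg'/g)\ge0$ on the circle. Then $h(\omega)=\omega+2\arg g(e^{i\omega})$ belongs to $\mathcal H$. Condition (6) says that $g(z)(E-zF)$ is strictly positive real, which is an LMI by the KYP lemma.

- The choice $g=1$ gives the linear part of $\Theta_*$, which is the condition of [2].
- The choice $g=1/(1-az)$, $|a|<1$, gives its familiar one-parameter variant [9], [10].
- Choices such as $g=1+az$, $0<|a|\le1/3$, give further exact LMIs. For $n\geq4$, the uniqueness in Theorem 3 shows that no left multiplier turns them into the first two.

### B. Classification

**Theorem 3.** *Let $n\ge4$, and let $\mathcal L$ be relatively open and complete. Then $T\mathcal L\subseteq\mathcal L_h$ for some invertible $T$ and some $h\in\mathcal H$. The function $h$ is unique, and $T$ is unique up to a positive factor.*

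The proof extracts an inner product from a collineation, an idea of Kakutani and Mackey [17]. The monotone function was suggested by the description of convex domains in anti-de Sitter geometry [18]. No result from either paper is needed.

*Proof.* Call a linear functional of $(E,F)$ *nonnegative* or *positive* if it is so on all of $\mathcal L$. For $0\neq p\in\mathbb C^n$ and $|z|\le1$, the row $p^*(E-zF)$ never vanishes on $\mathcal L$. By (R2),
$$
\operatorname{Re}p^*(E-zF)x\ \text{ is positive for some }x. \tag{9}
$$
If $p$ and $z$ are real, $x$ can be taken real.

**Step 1: a test for nonnegative functionals.** *Let $Q,U,V\in\mathbb R^{n\times k}$ with $Q\ne0$. If $\operatorname{tr}Q^\top(EU-FV)$ is nonnegative, then $V-\zeta U$ has a nonzero kernel for some $|\zeta|\le1$.*

Suppose instead that $V-\zeta U$ has full column rank on the closed disc. This persists under small changes of $U$. Adding a small multiple of (9), with $z=0$ and $p$ a nonzero column of $Q$, we may assume that the functional is positive.

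Choose an invertible $S$ with $SV=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, and write $SU=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$. The rank condition is the Hautus test for detectability of $(U_2,U_1)$. Hence $U_1+LU_2$ is Schur for some $L$. After replacing $S$ by $\left[\begin{smallmatrix}I&L\\0&I\end{smallmatrix}\right]S$, the matrix $U_1$ itself is Schur. Then
$$
A=S^{-1}\begin{bmatrix}U_1&0\\U_2&0\end{bmatrix}S
$$
is Schur and $AV=U$. The functional vanishes at any pair representing $A$, which contradicts completeness.

**Step 2: real vectors.** *There is an invertible $T$, unique up to a positive factor, such that $x^\top T(E-zF)x$ is positive for all real $x\ne0$ and $z\in[-1,1]$.*

Fix a real $p\ne0$. Suppose that $p^\top(E-zF)x$ is positive and $p^\top(E-z'F)x'$ is nonnegative, with $z\ne z'$ in $[-1,1]$. By Step 1, for each $t>0$ there is $\zeta$ with
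$$
(z-\zeta)x+t(z'-\zeta)x'=0.
$$
Thus $x'=cx$ for a real $c$. If $c<0$, the choice $t=-1/c$ gives $(z-z')x=0$, which is false. So $c\ge0$. Comparison with a positive functional at another value of $z$ extends this to $z=z'$.

Hence there is a unit vector $J(p)$ such that, for every $z\in[-1,1]$, the functional $p^\top(E-zF)x$ is nonnegative exactly when $x\in\mathbb R_{\ge0}J(p)$. It is positive at $x=J(p)$. The map $J$ has a closed graph, so it is continuous. It satisfies $J(cp)=\operatorname{sign}(c)J(p)$. It is onto the unit sphere, by (R2) applied to the set of vectors $Ex$.

*The image of a $k$-dimensional subspace $\mathcal W$ spans exactly $k$ dimensions.* It spans at least $k$, because $p^\top EJ(p)>0$ for any fixed member of $\mathcal L$ and all nonzero $p\in\mathcal W$. Suppose that $p_0,\dots,p_k\in\mathcal W$ have independent images. By continuity we may assume that any $k$ of them span $\mathcal W$. Write $p_j=Qc_j$, where the columns of $Q$ are a basis of $\mathcal W$, and take distinct $z_j\in[-1,1]$. The positive functional $\sum_jp_j^\top(E-z_jF)J(p_j)$ has
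$$
V-\zeta U=\sum_j(z_j-\zeta)J(p_j)c_j^\top .
$$
At most one coefficient vanishes, so this matrix has full column rank for every $\zeta$. This contradicts Step 1.

*The map $J$ is injective on lines through the origin.* Suppose that $p_1,p_2$ are independent and have parallel images. Choose $a$ outside their span with $J(a)$ not parallel to $J(p_1)$, and let $\Pi=\operatorname{span}\{J(a),J(p_1)\}$. By the dimension property, both planes $\operatorname{span}\{a,p_j\}$ map into $\Pi$, while some $c=\alpha a+\beta_1p_1+\beta_2p_2$ does not. In particular $\beta_1\beta_2\ne0$. For every real $s$, the vectors
$$
J(sa+\beta_1p_1)\quad\text{and}\quad J((\alpha-s)a+\beta_2p_2)
$$
are parallel. Otherwise they would span $\Pi$ and force $J(c)\in\Pi$. The same holds for all nearby $\alpha$. The line spanned by $J(ta+\beta_2p_2)$ is therefore locally constant in $t$, hence constant. Comparing $t=0$ with $t\to\infty$ makes $J(p_2)$ parallel to $J(a)$, a contradiction.

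So $J$ induces a bijection of real projective space that takes collinear points to collinear points. For $n\ge3$, the fundamental theorem of projective geometry [19, Ch. II] says that every such bijection is induced by an invertible matrix $R$. By continuity, after fixing the sign of $R$, we have $J(p)=Rp/|Rp|$. Then $T=R^{-\top}$ has the required property. If $T'$ also has it, then $RT'^\top x$ is a positive multiple of $x$ for every $x$. This proves uniqueness.

From now on we replace $\mathcal L$ by $T\mathcal L$. Thus $\operatorname{He}(E\pm F)\succ0$ on $\mathcal L$.

**Step 3: planes.** A *frame* is a real $n\times2$ matrix $Q$ of rank two. Let $\Gamma_Q$ be the convex cone of real $2\times2$ pencils $Y(\zeta)=V-\zeta U$ for which $\operatorname{tr}Q^\top(EQU-FQV)$ is nonnegative. By Step 2,
$$
(1-\zeta)R,\quad -(1+\zeta)R,\quad -\zeta R\ \in\ \Gamma_Q\qquad\text{for all }R\succeq0. \tag{10}
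$$
By Step 1, the determinant of each member of $\Gamma_Q$ vanishes somewhere in the closed disc. Write $Z_\omega=\left[\begin{smallmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{smallmatrix}\right]$, and for $0<\omega<\pi$ put
$$
\mathcal N(Q,\omega)=\{U:\ \|U\|=1,\ \ U(Z_\omega-\zeta)\in\Gamma_Q\}.
$$
We abbreviate $Z=Z_\omega$.

*The set $\mathcal N(Q,\omega)$ is nonempty.* Apply (9) with $p=Q(1,i)^\top$ and $z=e^{i\omega}$. With $X=[\operatorname{Re}x\ \ \operatorname{Im}x]\neq0$, the resulting functional is $\operatorname{tr}Q^\top(EX-FXZ)$. It suffices to show that $X=QU$ for some $U$.

Otherwise there is a real $\nu$ with $\nu^\top Q=0$ and $\nu^\top X\ne0$. Choose orthonormal $c_+,c_-\in\mathbb R^2$ with $\nu^\top X(Z\mp I)c_\pm\ne0$, and let $S=c_+c_+^\top-c_-c_-^\top$. By (10), $S-\zeta\in\Gamma_Q$. For each $t>0$, Step 1 gives a unit vector $c_t$ and $|\zeta_t|\le1$ with
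$$
X(Z-\zeta_t)c_t+tQ(S-\zeta_t)c_t=0.
$$
A limit point as $t\to\infty$ satisfies $(S-\zeta)c=0$ and $\nu^\top X(Z-\zeta)c=0$. This contradicts the choice of $c_\pm$.

*Every $U\in\mathcal N(Q,\omega)$ is invertible.* Suppose that $U=ab^\top$. For $R_1,R_2\succ0$ and $\epsilon>0$, the pencil
$$
U(Z-\zeta)+\epsilon\big[(1-\zeta)R_1-(1+\zeta)R_2\big]
$$
lies in $\Gamma_Q$. Its determinant is $\epsilon\,b^\top(Z-\zeta)y(\zeta)+O(\epsilon^2)$, where
$$
y(\zeta)=\big[(1-\zeta)\operatorname{adj}R_1-(1+\zeta)\operatorname{adj}R_2\big]a .
$$
Every real affine function $y$ with $a^\top y(1)<0<a^\top y(-1)$ arises in this way.

Since $(Z-I)a$ and $(Z+I)a$ are independent, we can satisfy these inequalities with $y=(Z^\top-\zeta)c$ and $b^\top c\ne0$. Then
$$
b^\top(Z-\zeta)y=(b^\top c)(\zeta-e^{i\omega})(\zeta-e^{-i\omega}).
$$
Now add to $y$ a small nonzero constant vector orthogonal to $b$. This changes the constant coefficient of the quadratic and no other. For one choice of sign, both roots move outside the closed disc. For small $\epsilon$ the determinant then has no zero in the closed disc, a contradiction.

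**Step 4: comparing planes.** For $U\in\mathcal N(Q,\omega)$ and a real pencil $Y'=V'-\zeta U'$, define
$$
\delta(U,\omega;Y')=\operatorname{tr}\big(U^{-1}U'-Z^{-1}U^{-1}V'\big).
$$
For small $\epsilon$, the roots of $\det(U(Z-\zeta)+\epsilon Y')$ are complex conjugates with squared modulus
$$
\frac{\det(UZ+\epsilon V')}{\det(U+\epsilon U')}=1-\epsilon\,\delta(U,\omega;Y')+O(\epsilon^2). \tag{11}
$$

The map $\mathcal N$ has a closed graph and nonempty values in a compact set, so it is upper semicontinuous. Fort's theorem [20] states that an upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is also lower semicontinuous on a dense set. Call these points $(Q,\omega)$ *regular*. Call frames $Q,Q'$ *transversal* if $[Q\ \ Q']$ has rank four.

*For $U\in\mathcal N(Q,\omega)$ and $Y'\in\Gamma_{Q'}$, we have*
$$
\delta(U,\omega;Y')\ge0 \tag{12}
$$
*if either (i) $Q'=Q$, or (ii) $(Q,\omega)$ is regular and $Q,Q'$ are transversal.*

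Case (i) follows from (11) and Step 1. In case (ii), suppose that $\delta<0$. Take $\tilde Q=Q+sQ'$ with small $s\ne0$, and take $\tilde\omega\ne\omega$ close to $\omega$. By regularity there is $\tilde U\in\mathcal N(\tilde Q,\tilde\omega)$ so close to $U$ that $\delta(\tilde U,\tilde\omega;Y')<0$.

Let $Y=U(Z-\zeta)$ and $\tilde Y=\tilde U(Z_{\tilde\omega}-\zeta)$. Add the nonnegative functionals of $Y$, $\tilde Y$ and $\epsilon Y'$, with frames $Q$, $\tilde Q$ and $\tilde Q-Q=sQ'$ respectively. In the notation of Step 1, with left factor $[Q\ \ \tilde Q]$, the sum has pencil
$$
[Q\ \ \tilde Q]\begin{bmatrix}Y+\epsilon Y'&-\epsilon Y'\\-\epsilon Y'&\tilde Y+\epsilon Y'\end{bmatrix}.
$$
The square factor has determinant $\det(Y+\epsilon Y')\det(\tilde Y+\epsilon Y')+O(\epsilon^2)$. At $\epsilon=0$ this quartic has four simple roots on the unit circle. By (11), all four move outward to first order. This contradicts Step 1.

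**Step 5: a scalar multiplier.** *If $(Q,\omega)$ is regular, every $U\in\mathcal N(Q,\omega)$ is a rotation.*

Since $n\ge4$, there is a frame $Q'$ transversal to $Q$. Take $U'\in\mathcal N(Q',\omega)$. For every invertible $S$, the pencil $SU'(Z-\zeta)S^\top$ lies in $\Gamma_{Q'S^{-1}}$. So (12) gives
$$
\operatorname{tr}\big[U^{-1}SU'(S^\top-ZS^\top Z^{-1})\big]\ge0.
$$
Equality holds at $S=I$ and at $S=Z$, so the derivative in $S$ vanishes at both points. This says that $U^{-1}U'$ and $U^{-1}ZU'$ commute with $Z$. Hence $U^{-1}ZU$ commutes with $Z$, and being similar to $Z$, it equals $Z$ or $Z^\top$. Thus $U$ is a rotation or a reflection. By (10) and (12), $\operatorname{tr}(U^{-1}R)\ge0$ for all $R\succeq0$, which excludes reflections.

**Step 6: monotonicity.** At each regular point choose one such rotation and write it as $Z_{(\eta-\omega)/2}$, with $\eta=\eta(Q,\omega)$. Its functional is
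$$
\operatorname{Re}\big[e^{i(\eta-\omega)/2}\,p^*(E-e^{i\omega}F)p\big],\qquad p=Q(1,i)^\top. \tag{13}
$$
Direct calculation gives
$$
\delta\big(Z_{(\eta-\omega)/2},\,\omega;\ Z_{(\eta'-\omega')/2}(Z_{\omega'}-\zeta)\big)=4\sin\frac{\eta'-\eta}2\,\sin\frac{\omega'-\omega}2. \tag{14}
$$
The pencils with $(\eta',\omega')=(0,0)$ and $(\pi,\pi)$ appear in (10). By (12), we may therefore take $\eta\in[0,\pi]$.

For two regular points with transversal frames, (12) and (14) show that $\omega<\omega'$ implies $\eta\le\eta'$. The same holds for any two regular points. Indeed, we can insert a third with an intermediate frequency and a frame transversal to both. Define
$$
h(\omega)=\sup\{\eta(Q',\omega'):\ (Q',\omega')\text{ regular},\ \omega'<\omega\},\qquad 0<\omega<\pi,
$$
with $h(0)=0$ and $h(\pi)=\pi$. Then $h\in\mathcal H$.

Any $(Q,\omega)$ is a limit of regular points with smaller frequencies, and along them $\eta\to h(\omega)$. So (13) is nonnegative with $\eta=h(\omega)$, for every frame. If it were identically zero, $-Z_{(h(\omega)-\omega)/2}$ would belong to $\mathcal N(Q,\omega)$. Then (12) with $Y'=-\zeta I$ would give $\operatorname{Re}m_h(\omega)\le0$, which is false. By (R1), (13) is positive.

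The remaining nonzero vectors are complex multiples of real ones. For real $p$ and $\eta=h(\omega)$, expression (13) equals
$$
\cos\tfrac\eta2\cos\tfrac\omega2\ p^\top(E-F)p+\sin\tfrac\eta2\sin\tfrac\omega2\ p^\top(E+F)p>0.
$$
The endpoints $\omega=0,\pi$ are covered by Step 2. Hence $\mathcal L\subseteq\mathcal L_h$.

Finally, the endpoint conditions in (6) and Step 2 determine $T$ up to a positive factor. If $\mathcal L\subseteq\mathcal L_h\cap\mathcal L_{h'}$, then (12) and (14) give $h(\omega)\le h'(\omega')$ and $h'(\omega)\le h(\omega')$ for $0<\omega<\omega'<\pi$. Left-continuity gives $h=h'$. ∎

**Remark 3.** For continuous $h$ the cone $\mathcal L_h$ is open, so Theorem 3 shows that it is maximal among relatively open complete sets. The linear substitution $(E,F)\mapsto(E+F,F-E)$ transfers the classification to continuous time. Transposition transfers it to exact stability conditions that are convex in $(G,AG)$, which are the ones used for state-feedback design.

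### C. Expressivity of Nonlinear Model Sets

Following [4], consider models
$$
e(x_{t+1})=f(x_t,u_t), \tag{15}
$$
where $e$ is a $C^1$ diffeomorphism of $\mathbb R^n$ and $f$ is $C^1$. The pair $(e,f)$ represents the system $x_{t+1}=e^{-1}(f(x_t,u_t))$. The functions may be polynomials, deep networks or anything else.

Call a set of such pairs *admissible* if it satisfies three conditions:

1. It is convex and relatively open, possibly of infinite dimension.
2. Each member has a Schur linearization at each equilibrium under a constant input.
3. It represents $x_{t+1}=Ax_t$ for every Schur $A$.

**Theorem 4.** *Let $n\ge4$ and let $\mathcal K$ be admissible. There are an invertible $T$ and an $h\in\mathcal H$ such that every member of $\mathcal K$ for which $x=0$ is an equilibrium under all constant inputs satisfies*
$$
\big(T\,\partial e(0),\ T\,\partial_xf(0,u)\big)\in\mathcal L_h\qquad\text{for all }u.
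$$

*Proof.* Let $\mathcal K_0$ consist of the members with $f(0,u)=e(0)$ for all $u$. Let $\mathcal K_1\subseteq\mathcal K_0$ consist of those for which $\partial_xf(0,u)$ does not depend on $u$. Both are intersections of $\mathcal K$ with subspaces, and both contain the representatives of the stable linear systems.

For each $u$, their images under $(e,f)\mapsto(\partial e(0),\partial_xf(0,u))$ are therefore relatively open and complete. Theorem 3 gives $(T_u,h_u)$ for the image of $\mathcal K_0$. This pair also serves for the image of $\mathcal K_1$, which does not depend on $u$. By uniqueness, $h_u$ is independent of $u$, and so is $T_u$ after scaling. ∎

## V. Examples

### A. A Contracting RNN That Cannot Be Added

Take one neuron and two states,
$$
x^1_{t+1}=\phi\big(-0.9(x^1_t+x^2_t)+u_t\big),\qquad x^2_{t+1}=x^1_t. \tag{16}
$$
The difference $(a,b)$ of two solutions with the same input evolves as $(a,b)\mapsto(-c_t(a+b),\,a)$, with $c_t\in[0,0.9]$. The new value of $a+b$ is $(1-c_t)a-c_tb$, so the norm $\max\{|a|,|b|,|a+b|\}$ never increases. Its three entries are at most $0.9$ times the initial norm from steps one, two and three onward, respectively. Thus (16) is contracting for every slope-restricted activation.

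Its loop transfer function is $H(z)=-0.9(z+z^2)$. At $\cos\omega=-1/4$ we have $\operatorname{Re}H(e^{i\omega})=81/80>1$, which violates (5). Appending disconnected states and neurons gives the following.

**Corollary 1.** *For $n\ge4$ and $q\ge1$, no convex set of linearly stable parameters (2) represents both (16) and all Robust RNNs. In particular, the RNNs that contract for all slope-restricted activations have no convex parameterization of this form.*

### B. A Rapidly Contracting System Outside Every Admissible Set

Let $n\ge5$ and $\rho=2/\sqrt n$. Consider the matrices $\rho\,s\,\mathbf e_j^\top$, where $s\in\{\pm1\}^n$ and $\mathbf e_j$ is a coordinate vector. Let $A(u)$, $u\in\mathbb R$, be a smooth periodic curve in their convex hull that passes through each of them. The gated network
$$
x_{t+1}=A(u_t)\tanh(x_t) \tag{17}
$$
contracts by the factor $\rho$ at every step in the maximum norm.

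**Corollary 2.** *No admissible set represents (17).*

*Proof.* Suppose that one does. Put $E=T\partial e(0)$ and $S=\operatorname{He}E$. Theorem 4 at $\omega=0,\pi$ gives
$$
\rho\,|x^\top Es|\,|x_j|<x^\top Sx\qquad\text{for all }x\ne0,\ s,\ j.
$$
In particular $S\succ0$. For any vectors $a,c$, we have $\max_{|y|=1}|a^\top y||c^\top y|\ge|a||c|/2$. Apply this with $a=S^{-1/2}Es$ and $c=S^{-1/2}\mathbf e_j$, and use $E^\top S^{-1}E\succeq E+E^\top-S=S$. The result is
$$
\rho^2\,(s^\top Ss)\,(S^{-1})_{jj}<4.
$$
Averaging over $s$ and $j$ gives $\rho^2\operatorname{tr}(S)\operatorname{tr}(S^{-1})<4n$. But $\operatorname{tr}(S)\operatorname{tr}(S^{-1})\ge n^2$ and $\rho^2=4/n$, a contradiction. ∎

The rate is optimal within a factor of two. By John's ellipsoid theorem, used as in [21], a system that contracts by a factor below $1/\sqrt n$ in some norm also contracts in a Euclidean norm. All such $C^1$ systems are represented by one admissible set. It consists of the pairs with $e(x)=Px$, $P\succ0$, and $|f(x,u)-f(x',u)|_{P^{-1}}\le\alpha|x-x'|_P$ for some $\alpha<1$ and all $x,x',u$ (compare [4, Thm. 3]).
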